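\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage{algorithmic}

\def \ze {\mathbf{0}}
\def \R {\mathbb{R}}
\def \E {\mathbb{E}}
\def \K {\mathcal{K}}
\def \C {\mathcal{C}}
\def \B {\mathcal{B}}
\def \x {\mathbf{x}}
\def \y {\mathbf{y}}
\def \z {\mathbf{z}}
\def \w {\mathbf{w}}
\def \g {\mathbf{g}}
\def \p {\mathbf{p}}
\def \q {\mathbf{q}}
\def \e {\mathbf{e}}
\def \av {\mathbf{a}}
\def \bv {\mathbf{b}}
\def \cv {\mathbf{c}}
\def \dd {\mathbf{d}}
\def \uu {\mathbf{u}}
\def \vv {\mathbf{v}}
\def \bxi {\boldsymbol{\xi}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator{\LO}{LO}
\DeclareMathOperator{\dis}{dis}
\DeclareMathOperator{\conv}{conv}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{myDef}{Definition}
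\newtheorem{assum}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{Projection-free Distributed Online Learning\\ with Linear Speedup}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In projection-free distributed online learning, each of $n$ learners performs at most one linear optimization step in each of $T$ rounds. The best known regret bounds are $O(nT^{3/4})$ for convex losses and $O(nT^{2/3}(\log T)^{1/3})$ for strongly convex losses. Since the global loss is a sum of $n$ local losses, these bounds gain nothing from the $nT$ steps available to the network. We give a randomized algorithm, D-PCG, whose expected regret is $O((nT)^{3/4})$ for convex losses and $O((nT)^{2/3})$ for strongly convex losses, plus terms of lower order in $T$. It works on any compact convex set in $\R^d$, and the lower-order terms are dominated once $T\geq n\sqrt d/\rho$ up to logarithmic factors, where $\rho$ is the spectral gap of the network. In terms of $T$, it communicates in $O(\sqrt T)$ and $O(\sqrt T\log T)$ rounds, respectively. The learners pool the answers to randomly perturbed linear problems and use them to track a smoothed projection. We show that both leading terms are optimal over a wide range of dimensions. We also show that some condition on the dimension is necessary: for convex losses, every algorithm has regret $\Omega(nT^{3/4})$ once $d$ is of order $T^2\log(nT)$, and the exponent $2$ is sharp. Finally, for strongly convex losses in arbitrary dimension, we give a deterministic variant with the optimal $O(nT^{2/3})$ regret and $O(T^{1/3})$ communication rounds.
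\end{abstract}

\section{Introduction}
For many decision sets, such as trace norm balls and combinatorial polytopes, optimizing a linear function is much cheaper than computing a projection. The conditional gradient (CG) method \citep{FW56,Jaggi13} takes advantage of this in offline optimization. Its online version \citep{HK12} uses one linear optimization step per round and has $O(T^{3/4})$ regret over $T$ rounds of online convex optimization (OCO). This rate was recently proved to be optimal for a single learner \citep{Aggarwal26,Sinha26,Weibel26}.

In distributed OCO, $n$ learners on a graph receive their own losses, and each is evaluated on the sum of all $n$ losses. \citet{Zhang17} gave the first projection-free algorithm for this problem. Our starting point is the D-BOCG algorithm of \citet{Wan22}. On a network with spectral gap $\rho$, it has $O(n^{5/4}\rho^{-1/2}T^{3/4})$ regret for convex losses and $O(n^{3/2}\rho^{-1}T^{2/3}(\log T)^{1/3})$ regret for strongly convex losses, and it communicates in only a sublinear number of rounds. With accelerated gossip, \citet{Wan25} lowered these bounds to $O(nT^{3/4})$ and $O(nT^{2/3}(\log T)^{1/3})$. To our knowledge, these are the best bounds so far for general sets and nonsmooth losses.

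Two questions remain. First, $nT^{3/4}$ is what one learner would obtain if it saw all the losses and performed $T$ linear optimization steps. The network performs $nT$ steps, and with that budget one learner would obtain $(nT)^{3/4}$ \citep{Aggarwal26,Weibel26}. However, each step of those single-learner methods depends on the preceding one, whereas the network takes its $n$ steps simultaneously. Can the network still use all of them, that is, achieve a linear speedup? Second, what is the optimal regret for strongly convex losses, and is the logarithmic factor needed?

We address both questions with an algorithm called distributed pooled conditional gradient (D-PCG). Its expected regret is
\[
O\big((nT)^{3/4}\big)+\widetilde O\big(n(\kappa/\rho)^{1/4}\sqrt T\big)
\quad\text{and}\quad
O\big((nT)^{2/3}\big)+\widetilde O\big(n(\kappa/\rho)^{1/3}T^{1/3}\big)
\]
for convex and strongly convex losses, respectively. Here $\widetilde O$ hides logarithmic factors, and $\kappa$ bounds the Gaussian width of the decision set divided by its radius. One can always take $\kappa=\sqrt d$, and $\kappa=O(\sqrt{\log d})$ suffices for the $\ell_1$ ball. D-PCG keeps the block structure and the surrogate losses of D-BOCG, and departs from it in three ways.
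\begin{itemize}
\item The learners aim at a \emph{smoothed} projection instead of the Euclidean one. The two may be far apart. We account for the smoothing as a regularizer, so that its cost is paid once and not in every round. This permits strong smoothing and keeps the dimension out of the leading term.
\item The learners do not run $n$ copies of CG. They solve independently perturbed linear problems and average the answers, which divides the variance by $n$.
\item No subproblem is solved within a block. Each block makes one accelerated step, and a potential function shows that these steps keep up with the moving target.
\end{itemize}
Smoothing by random perturbation and accelerating the resulting dual problem are known techniques. In particular, \citet{DBBT22} used them to parallelize offline CG, following \citet{DBW12}, and \citet{ALST14} developed the view of perturbation as regularization. Our contribution is the online and decentralized tracking scheme, together with the regret bounds it yields.

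We complement these bounds with lower bounds that hold for randomized algorithms with unlimited communication. For convex losses, no speedup is possible once $d$ is of order $T^2\log(nT)$, while D-PCG gives a speedup on well-connected networks whenever $d$ is polynomially smaller than $T^2$. For strongly convex losses, we prove lower bounds of $\Omega((nT)^{2/3})$ in moderate dimension and $\Omega(nT^{2/3})$ in high dimension. The latter is attained by a deterministic variant with growing blocks, which removes the powers of $\log T$ from the leading terms of both the regret and the communication bounds of \citet{Wan22,Wan25}. Table~\ref{tab} compares the upper bounds.

\begin{table}[t]
\centering\small
\caption{Algorithms with at most one linear optimization step per learner per round. Only the leading term in $T$ is shown. The regret bounds of Corollaries~\ref{cor:c} and~\ref{cor:sc} hold in expectation.}
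\label{tab}
\medskip
\begin{tabular}{|c|l|l|l|}
\hline
Losses & Reference & Regret & Communication rounds\\ \hline
 & \citet{Wan22} & $n^{5/4}\rho^{-1/2}T^{3/4}$ & $\sqrt T$\\
convex & \citet{Wan25} & $nT^{3/4}$ & $\rho^{-1/2}\sqrt T\log n$\\
 & Corollary~\ref{cor:c} & $n^{3/4}T^{3/4}$ & $\rho^{-1/2}\sqrt{\kappa nT}\log(n\kappa)$\\ \hline
 & \citet{Wan22} & $n^{3/2}\rho^{-1}T^{2/3}(\log T)^{1/3}$ & $T^{1/3}(\log T)^{2/3}$\\
strongly & \citet{Wan25} & $nT^{2/3}(\log T)^{1/3}$ & $\rho^{-1/2}T^{1/3}(\log T)^{2/3}\log n$\\
convex & Theorem~\ref{thm:free} & $nT^{2/3}$ & $\rho^{-1/2}T^{1/3}\log n$\\
 & Corollary~\ref{cor:sc} & $n^{2/3}T^{2/3}$ & $\rho^{-1/2}\sqrt{\kappa nT}\log(n\kappa T)$\\ \hline
\end{tabular}
\end{table}

\section{Related Work}
We discuss results for one learner first, and then results for networks.

\subsection{Projection-free Algorithms for OCO}
After the $O(T^{3/4})$ bound of \citet{HK12}, an $O(T^{2/3})$ bound for strongly convex losses was obtained by \citet{GK21} and \citet{WZ21}. Random perturbations give dimension-dependent bounds of $O(\sqrt T)$ for linear losses \citep{KV05,ALST14} and $O(T^{2/3})$ for smooth losses \citep{HM20}. The method of \citet{HM20} averages independent perturbed solutions and is therefore easy to parallelize. However, its stability comes from the perturbation alone, so a power of the dimension multiplies the leading term of its regret.

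Three recent papers prove lower bounds for a learner that sees the decision set only through linear optimization. \citet{Sinha26} treats deterministic learners. \citet{Aggarwal26} shows that the minimax regret with $1\leq Q\leq T^2$ steps in total is $\Theta(T/Q^{1/4})$, using phases that each reveal a new direction. \citet{Weibel26} obtain the rate $T^{3/4}k^{-1/4}$ for $k\leq T$ sequential steps per round. Their lower bound for general learners hides a chain of vertices by a random rotation and a small ball, in dimension of order $(kT)^{7/2}$. The upper bounds in the last two papers use the steps sequentially.

In offline optimization, \citet{Nem94} showed that parallel queries do not help for nonsmooth problems in high dimension. In moderate dimension they do help, by randomized smoothing \citep{DBW12,Scaman18}. The closest work to our update rule is that of \citet{DBBT22}, who smooth the support function of the decision set and obtain an accelerated parallel CG method for a fixed smooth objective.

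\subsection{Projection-free Algorithms for the Distributed OCO}
In distributed OCO, the learners $i\in[n]$, with $n\geq2$, are the nodes of an undirected graph. In round $t$, learner $i$ plays $\x_i(t)\in\K\subset\R^d$, observes a subgradient of its convex loss $f_{t,i}$ at that point, and may exchange messages with its neighbors. A round in which messages are sent is a communication round. With $f_t=\sum_{j=1}^nf_{t,j}$, the regret of learner $i$ is
\[
R_{T,i}=\sum_{t=1}^Tf_t(\x_i(t))-\min_{\x\in\K}\sum_{t=1}^Tf_t(\x).
\]

The algorithm of \citet{Zhang17} communicates in every round. \citet{Wan20,Wan22} combined it with the blocking technique of \citet{GK20}: decisions are held fixed during a block, accumulated gradients are gossiped once per block, and each learner runs CG on a quadratic surrogate. \citet{Wan22} also proved that $C\geq1$ communication rounds force regret $\Omega(nT/\sqrt C)$ for convex losses and $\Omega(nT/C)$ for strongly convex losses. Besides their upper bounds in Table~\ref{tab}, \citet{Wan25} strengthened these lower bounds on a particular family of networks by factors of $\rho^{-1/4}$ and $\rho^{-1/2}$. Better powers of $T$ are known for smooth losses \citep{Wang23} and for learners that perform a superlinear number of steps \citep{Lu25}. We assume neither. In the CG-based algorithms above, all learners solve nearly the same subproblem separately, and this duplication is what we remove.

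\section{Preliminaries}
This section fixes the notation and assumptions, and collects three standard tools.

\subsection{Definitions}
All vector norms are Euclidean, and $\B$ denotes the unit ball of the space at hand. A linear optimization step returns a point $\LO(\q)\in\argmax_{\x\in\K}\q^\top\x$ for a query $\q$. For vectors $\av_1,\dots,\av_n$ held by the learners, we write
\[
\bar\av=\frac1n\sum_{i=1}^n\av_i,\qquad
\dis(\av)=\Big(\sum_{i=1}^n\|\av_i-\bar\av\|^2\Big)^{1/2}.
\]
The disagreement $\dis$ is a seminorm, and $\dis(\av)^2\leq\sum_i\|\av_i-\cv\|^2$ for every vector $\cv$.

\begin{myDef}
A number $\kappa\geq1$ is a width bound for $\K\subseteq R\B$ if $\E[\max_{\x\in\K}\bxi^\top\x]\leq\kappa R$, where $\bxi\sim\mathcal N(\ze,I_d)$.
\end{myDef}
The value $\kappa=\sqrt d$ is valid for every $\K$, so knowing a width bound is not an additional assumption. Standard Gaussian estimates give $\kappa=\sqrt{2\ln(2d)}$ for the $\ell_1$ ball of radius $R$, and $\kappa=\sqrt{d_1}+\sqrt{d_2}$ for the trace norm ball of radius $R$ in $\R^{d_1\times d_2}$. These are the two decision sets in the experiments of \citet{Wan22}.

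\subsection{Assumptions}
We use the full-information assumptions of \citet{Wan22}, except that $\K$ need not have an interior.
\begin{assum}\label{as:lip}
Every $f_{t,i}$ is $G$-Lipschitz on $\K$, and the observed subgradients $\nabla f_{t,i}(\x)$ have norm at most $G$.
\end{assum}
\begin{assum}\label{as:set}
The set $\K$ is compact and convex, and $\ze\in\K\subseteq R\B$.
\end{assum}
\begin{assum}\label{as:P}
The learners gossip with a symmetric, nonnegative, doubly stochastic matrix $P$ whose off-diagonal entries vanish outside the edges of the graph. Its second largest singular value is $1-\rho$, where $\rho>0$.
\end{assum}
\begin{assum}\label{as:sc}
For a known $\alpha\geq0$ and all $t$, $i$ and $\x,\y\in\K$,
\[f_{t,i}(\y)\geq f_{t,i}(\x)+\nabla f_{t,i}(\x)^\top(\y-\x)+\frac\alpha2\|\y-\x\|^2.\]
\end{assum}
Convex losses correspond to $\alpha=0$. We set $\Gamma=G+\alpha R$. In our upper bounds the adversary may be adaptive: the losses may depend on everything that has happened so far.

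\subsection{Algorithmic Ingredients}
The first tool is Gaussian smoothing of the support function of $\K$. For $s>0$, define
\begin{equation}\label{eq:smooth}
\Phi(\w)=\E\Big[\max_{\x\in\K}(\w+s\bxi)^\top\x\Big],\qquad
\Pi(\y)=\argmin_{\x\in\K}\Big\{\frac12\|\x-\y\|^2+\psi(\x)\Big\},
\end{equation}
where $\psi$ is the convex conjugate of $\Phi$. We call $\Pi$ the smoothed projection. The following facts are standard \citep{DBW12,ALST14}.
\begin{lem}\label{lem:smooth}
The function $\Phi$ is convex, $R$-Lipschitz and differentiable. Its gradient $\nabla\Phi(\w)=\E[\LO(\w+s\bxi)]$ is $(R/s)$-Lipschitz. On $\K$ we have $-s\kappa R\leq\psi\leq0$. The map $\Pi$ is nonexpansive and satisfies $\Pi(\y)=\nabla\Phi(\y-\Pi(\y))$.
\end{lem}

The second tool is Chebyshev-accelerated gossip \citep{Scaman17}. We run it until its weights are nonnegative, so that it preserves feasibility.
\begin{lem}\label{lem:gossip}
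Let $0<\delta\leq1/n$, and let $\tau\geq\rho^{-1/2}\log_2(2/\delta)$ be an integer. There is a nonnegative doubly stochastic matrix $W$ such that, for any local vectors $\av_1,\dots,\av_n$, every learner $i$ can compute $(W\av)_i=\sum_jW_{ij}\av_j$ by $\tau$ gossip steps with $P$, and $\dis(W\av)\leq\delta\dis(\av)$.
\end{lem}
Both lemmas are proved in Appendix~\ref{app:tools}. The third tool is needed only in Section~\ref{sec:free}.
\begin{lem}[From Theorem 1 of \citealp{Jaggi13}]\label{lem:cg}
Let $F(\x)=\frac12\|\x-\y\|^2$. Starting from any point of $\K\subseteq R\B$, $L\geq1$ iterations of CG use $L$ linear optimization steps and return $\x\in\K$ with $F(\x)-\min_\K F\leq8R^2/(L+2)$.
\end{lem}

\section{Distributed Pooled Conditional Gradient (D-PCG)}
We describe the algorithm, state its regret bounds, and then prove them.

\subsection{The Algorithm}
The rounds are split into consecutive blocks $\mathcal T_1,\dots,\mathcal T_B$. Block $m$ consists of $L_m\geq1$ rounds of linear optimization followed by $\tau$ communication rounds, except that the last block is cut off at round $T$. Let $K_m=|\mathcal T_m|$. Learner $i$ plays a single decision $\x_i(m)$ throughout block $m$. As in D-BOCG, it accumulates
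\[
\dd_i(m)=\sum_{t\in\mathcal T_m}\big(\nabla f_{t,i}(\x_i(m))-\alpha\x_i(m)\big),
\qquad\text{so that }\|\dd_i(m)\|\leq\Gamma K_m.
\]
For a parameter $h>0$, let
\begin{equation}\label{eq:target}
\mu_m=h+\alpha\sum_{k=1}^mK_k,\qquad \y^\ast_m=-\frac1{\mu_m}\sum_{k=1}^m\bar\dd(k),
\end{equation}
with $\mu_m=h$ and $\y_m^\ast=\ze$ for $m\leq0$. Earlier algorithms approximate the Euclidean projection of $\y_m^\ast$. We approximate $\Pi(\y_m^\ast)$.

\paragraph{The simple case}
Suppose that one learner wants to compute $\Pi(\y)$ for a fixed $\y$. By Lemma~\ref{lem:smooth}, the point $\y-\Pi(\y)$ minimizes the smooth and strongly convex function $\Phi(\w)+\frac12\|\w-\y\|^2$. An accelerated step for this function, with parameter $\theta$, has the form
\begin{equation}\label{eq:step}
\uu=(1-\theta)\w+\theta(\y-\x),\qquad
\x'=(1-\theta)\x+\theta\vv,\qquad
\w'=(1-\theta)\w+\theta(\y-\x'),
\end{equation}
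where $\vv$ is an estimate of $\nabla\Phi(\uu)$. We take $\vv$ to be an average of independent copies of $\LO(\uu+s\bxi)$. Then $\x'$ is a convex combination of feasible points, as in CG, and the copies can be computed simultaneously.

\paragraph{The general case}
In each block, every learner performs (\ref{eq:step}) once, using its own random vectors and its own estimate of the target. The results are then averaged by Lemma~\ref{lem:gossip}, along with the gradients of the previous block. Algorithm~\ref{alg} gives the details.

\begin{algorithm}[t]
\caption{D-PCG (as run by learner $i$, until round $T$)}
\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\alpha$, $h$, $\theta$, $\tau$, and $L_1,L_2,\dots$
\STATE \textbf{Initialization:} $s=4\theta^2R$ and $\x_i(1)=\w_i(1)=\z_i(1)=\dd_i(0)=\ze$
\FOR{$m=1,2,\dots$}
\STATE $\y_i(m)=-\z_i(m)/\mu_{m-2}$ and $\uu_i(m)=(1-\theta)\w_i(m)+\theta(\y_i(m)-\x_i(m))$
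\STATE in every round of the block, play $\x_i(m)$ and accumulate $\dd_i(m)$
\STATE in each of the first $L_m$ rounds, compute $\LO(\uu_i(m)+s\bxi)$ with a fresh $\bxi\sim\mathcal N(\ze,I_d)$
\STATE let $\vv_i(m)$ be the average of these $L_m$ points
\STATE $\x_i'=(1-\theta)\x_i(m)+\theta\vv_i(m)$
\STATE $\w_i'=(1-\theta)\w_i(m)+\theta(\y_i(m)-\x_i')$ and $\z_i'=\z_i(m)+\dd_i(m-1)$
\STATE in the last $\tau$ rounds, compute $(\x_i(m+1),\w_i(m+1),\z_i(m+1))=\sum_jW_{ij}(\x_j',\w_j',\z_j')$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{remark}
All decisions lie in $\K$, because the rows of $W$ are probability vectors. In any round, a learner performs at most one linear optimization step or one gossip step on three vectors, plus $O(d)$ further operations. It stores a constant number of vectors.
\end{remark}

\subsection{Theoretical Guarantees}
Let $\Delta_0=0$ and $\Delta_m=2\Gamma K_m/\mu_m$ for $m\in[B]$. We will see that $\Delta_m$ bounds the movement of the target in block $m$.

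\begin{thm}\label{thm:main}
Suppose that Assumptions~\ref{as:lip}--\ref{as:sc} hold, $0<\theta\leq1/4$, and $\tau\geq\rho^{-1/2}\log_2(2n/\theta^3)$. Let $\epsilon_1,\dots,\epsilon_B$ be numbers such that
\begin{equation}\label{eq:envelope}
\epsilon_1\geq R,\qquad \epsilon_{m+1}\geq\Big(1-\frac\theta8\Big)\epsilon_m,\qquad
\epsilon_m\geq R\sqrt{\frac{\theta}{nL_m}}+\frac{\max\{\Delta_{m-1},\Delta_m\}}\theta .
\end{equation}
Then Algorithm~\ref{alg} satisfies
\[
\E\Big[\max_{i\in[n]}R_{T,i}\Big]\leq24nG\sum_{m=1}^BK_m\epsilon_m+\frac{nhR^2}2+4n\kappa\theta^2R^2(h+\alpha T).
\]
\end{thm}
The speedup comes from the product $nL_m$ in (\ref{eq:envelope}). The corresponding error of D-BOCG is of order $R/\sqrt L$, where $L$ counts only the steps of one learner. For convex losses we obtain the following bound.

\begin{cor}\label{cor:c}
Suppose that Assumptions~\ref{as:lip}--\ref{as:sc} hold with $\alpha=0$. Set
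\[
\theta=\frac1{4\sqrt\kappa},\quad
\tau=\Big\lceil\frac{\log_2(128n\kappa^{3/2})}{\sqrt\rho}\Big\rceil,\quad
L_m=L=\max\Big\{\tau,\Big\lceil\theta\sqrt{T/n}\Big\rceil\Big\},\quad
h=\frac GR\sqrt{\frac{LT}\theta}.
\]
Then Algorithm~\ref{alg} uses at most $4\tau\sqrt{\kappa nT}$ communication rounds, and
\[
\E\Big[\max_{i\in[n]}R_{T,i}\Big]\leq217\,GR\,(nT)^{3/4}+386\,nGR\,\kappa^{1/4}\sqrt{\tau T}.
\]
\end{cor}

\begin{remark}\label{rem:c}
For $T\geq n\kappa\tau^2$, the regret is at most an absolute constant times $GR(nT)^{3/4}$. This improves on \citet{Wan25} by a factor of $n^{1/4}$, and on \citet{Wan22} by a factor of $\sqrt{n/\rho}$. Since $\tau$ does not depend on $T$, the number of communication rounds is still $O(\sqrt T)$. Its growth with $n$ cannot be avoided: by the $\Omega(nT/\sqrt C)$ bound of \citet{Wan22}, regret $O((nT)^{3/4})$ requires $C=\Omega(\sqrt{nT})$.
\end{remark}

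For strongly convex losses we let the blocks grow.

\begin{cor}\label{cor:sc}
Suppose that Assumptions~\ref{as:lip}--\ref{as:sc} hold with $\alpha>0$. Let
\begin{gather*}
\tau=\Big\lceil\frac{\log_2(128n\kappa^{3/2}\sqrt{nT})}{\sqrt\rho}\Big\rceil,\qquad
\Lambda=\tau\sqrt\kappa\ln(eT),\\
N=\max\Big\{1,\min\big\{(nT)^{1/3},(T/\Lambda)^{2/3}\big\}\Big\}.
\end{gather*}
Set $\theta=1/(4\sqrt{\kappa N})$, $m_0=8/\theta$, $k_m=\tau+(m+m_0)T\theta^2/N^2$, $L_m=\lceil k_m\rceil$ and $h=\alpha m_0k_0$. Then Algorithm~\ref{alg} uses at most $8\tau\sqrt{\kappa nT}$ communication rounds, and, with an absolute implied constant,
\[
\E\Big[\max_{i\in[n]}R_{T,i}\Big]=O\Big(\frac{\Gamma^2}\alpha\big((nT)^{2/3}+n\Lambda^{2/3}T^{1/3}\big)\Big).
\]
\end{cor}

\begin{remark}\label{rem:sc}
For $T\geq n\Lambda^2$ the first term dominates, and the gain over \citet{Wan25} is a factor of $(n\log T)^{1/3}$. Here we communicate in about $\sqrt T$ rounds, where they need about $T^{1/3}$. Section~\ref{sec:free} gives a variant that forgoes the speedup but improves their regret and their communication simultaneously.
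\end{remark}

\subsection{Analysis}
This section proves Theorem~\ref{thm:main}. The two corollaries are derived in Appendix~\ref{app:cor}.

\subsubsection{Proof of Theorem~\ref{thm:main}}
By (\ref{eq:target}), we have $\y_m^\ast-\y_{m-1}^\ast=-(\bar\dd(m)+\alpha K_m\y^\ast_{m-1})/\mu_m$ and $\alpha\|\y_{m-1}^\ast\|\leq\Gamma$ for $m\in[B]$. Therefore
\begin{equation}\label{eq:drift}
\|\y_m^\ast-\y_{m-1}^\ast\|\leq\Delta_m\qquad(0\leq m\leq B).
\end{equation}
The first lemma reduces the regret to a tracking error. We state it for a general $\psi$ so that it can be reused in Section~\ref{sec:free}.

\begin{lem}\label{lem:outer}
Let $\psi:\K\to[-A,0]$ be convex and lower semicontinuous, and let $\x_m^\ast$ minimize $\frac12\|\x-\y_m^\ast\|^2+\psi(\x)$ over $\K$. For any decisions $\x_j(m)\in\K$ and every $i\in[n]$,
\[
R_{T,i}\leq3nG\sum_{m=1}^BK_m\max_{j\in[n]}\|\x_j(m)-\x_m^\ast\|+\frac{nhR^2}2+nA(h+\alpha T).
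\]
\end{lem}

We take $\psi$ from (\ref{eq:smooth}), so that $\x_m^\ast=\Pi(\y_m^\ast)$ and $A=s\kappa R=4\kappa\theta^2R^2$. It remains to prove that
\begin{equation}\label{eq:goal}
\E\Big[\max_j\|\x_j(m)-\x_m^\ast\|\Big]\leq8\epsilon_m .
\end{equation}

Let $\beta=R/s=1/(4\theta^2)$, which is the Lipschitz constant of $\nabla\Phi$ from Lemma~\ref{lem:smooth}. For a target $\y$, write $\x_\y=\Pi(\y)$ and $\w_\y=\y-\x_\y$, so that $\nabla\Phi(\w_\y)=\x_\y$. Define
\begin{align*}
D_\y(\w)&=\Phi(\w)-\Phi(\w_\y)-\x_\y^\top(\w-\w_\y)\geq0,\\
V_\y(\x,\w)&=D_\y(\w)+\frac14\|\w-\w_\y\|^2+\frac12\|\x-\x_\y\|^2 .
\end{align*}
The next two lemmas describe how this potential responds to a step and to a change of target. It is important that $\beta$ does not appear in the second one.

\begin{lem}\label{lem:step}
Let $\x',\w'$ be given by (\ref{eq:step}) with $\vv=\nabla\Phi(\uu)+\e+\bv$, for arbitrary vectors $\e$ and $\bv$. Then
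\[
V_\y(\x',\w')\leq(1-\theta)V_\y(\x,\w)+\theta\,\e^\top(\x-\x_\y)+\theta^2\|\e\|^2+\theta\|\bv\|^2 .
\]
\end{lem}

\begin{lem}\label{lem:shift}
For all $\x,\w,\y,\y'$, we have $V_{\y'}(\x,\w)\leq(1+\frac\theta2)V_\y(\x,\w)+\frac{25}{8\theta}\|\y-\y'\|^2$.
\end{lem}

\paragraph{The average iterate}
Multiplication by $W$ preserves averages. Hence $\bar\z(m)=\sum_{k=1}^{m-2}\bar\dd(k)$ and $\bar\y(m)=\y^\ast_{m-2}$. Let
\[
V_m=V_{\y^\ast_{m-2}}(\bar\x(m),\bar\w(m)),\qquad
S_m=\dis(\x(m))+\dis(\w(m))+\dis(\y(m)),
\]
and note that $\dis(\uu(m))\leq S_m$.

Fix $m<B$ and put $\e_i=\vv_i(m)-\nabla\Phi(\uu_i(m))$. The history before block $m$ determines $\bar\x(m)$, $\y^\ast_{m-2}$ and all the $\uu_i(m)$. Conditionally on this history, the vectors $\e_i$ are independent, have mean zero, and have second moment at most $R^2/L_m$. With $Q_m=(\sum_i\|\e_i\|^2)^{1/2}$, this gives
\begin{equation}\label{eq:var}
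\E\|\bar\e\|^2\leq\frac{R^2}{nL_m},\qquad \E Q_m^2\leq\frac{nR^2}{L_m}.
\end{equation}
The pair $(\bar\x(m+1),\bar\w(m+1))$ is obtained from $(\bar\x(m),\bar\w(m))$ by (\ref{eq:step}), with $\y=\y^\ast_{m-2}$ and $\vv=\nabla\Phi(\bar\uu(m))+\bar\e+\bv$, where
\[
\bv=\frac1n\sum_{i=1}^n\nabla\Phi(\uu_i(m))-\nabla\Phi(\bar\uu(m)),\qquad\|\bv\|\leq\beta S_m .
\]
We apply Lemma~\ref{lem:step}, and then Lemma~\ref{lem:shift} with (\ref{eq:drift}). The term linear in $\bar\e$ has mean zero. Since $(1+\theta/2)(1-\theta)\leq1-\theta/2$ and $1+\theta/2\leq9/8$, we get
\begin{equation}\label{eq:V}
\E V_{m+1}\leq\Big(1-\frac\theta2\Big)\E V_m+\frac98\Big(\frac{\theta^2R^2}{nL_m}+\theta\beta^2\E S_m^2\Big)+\frac{25\Delta_{m-1}^2}{8\theta}.
\end{equation}

\paragraph{The disagreement}
The Lipschitz continuity of $\nabla\Phi$ gives $\dis(\vv(m))\leq\beta S_m+Q_m$. Using $\theta\leq1/4$ and $\mu_{m-1}\geq\mu_{m-2}$, the vectors formed in block $m$ satisfy
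\begin{align*}
\dis(\x')&\leq S_m+\theta(\beta S_m+Q_m)\leq\frac{S_m}{2\theta}+\frac{Q_m}4,\\
\dis(\w')&\leq S_m+\dis(\x'),\\
\frac{\dis(\z')}{\mu_{m-1}}&\leq S_m+\frac{\sqrt n\,\Delta_{m-1}}2 .
\end{align*}
Lemma~\ref{lem:gossip} applies with $\delta=\theta^3/n$. Adding the three bounds yields
\[
S_{m+1}\leq\delta\Big(\frac{2S_m}\theta+\frac{Q_m}2+\frac{\sqrt n\,\Delta_{m-1}}2\Big),
\qquad\text{so}\qquad
S_{m+1}^2\leq\delta^2\Big(\frac{12S_m^2}{\theta^2}+Q_m^2+n\Delta_{m-1}^2\Big).
\]
Because $\beta^2\delta^2=\theta^2/(16n^2)$, it follows from (\ref{eq:var}) that
\begin{equation}\label{eq:S}
\beta^2\E S_{m+1}^2\leq12\theta^4\beta^2\E S_m^2+\frac{\theta^2R^2}{16nL_m}+\frac{\theta^2\Delta_{m-1}^2}{16}.
\end{equation}

\paragraph{Combining the two}
Let $U_m=\E[V_m+\beta^2S_m^2]$. We add (\ref{eq:V}) and (\ref{eq:S}), and use $9\theta/8+12\theta^4\leq1-\theta/2$ and (\ref{eq:envelope}):
\begin{equation}\label{eq:U}
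U_{m+1}\leq\Big(1-\frac\theta2\Big)U_m+\frac{2\theta^2R^2}{nL_m}+\frac{4\Delta_{m-1}^2}\theta
\leq\Big(1-\frac\theta2\Big)U_m+4\theta\epsilon_m^2 .
\end{equation}
For $m=1$, we have $S_1=0$ and the target is $\ze$, so $\w_\ze=-\x_\ze$. Since $\Phi$ is $R$-Lipschitz, $D_\ze(\ze)\leq R\|\x_\ze\|-\|\x_\ze\|^2$. Hence $U_1\leq R\|\x_\ze\|\leq R^2\leq16\epsilon_1^2$. If $U_m\leq16\epsilon_m^2$, then (\ref{eq:U}) gives
\[
U_{m+1}\leq16(1-\theta/4)\epsilon_m^2\leq16(1-\theta/8)^2\epsilon_m^2\leq16\epsilon_{m+1}^2 .
\]
Thus $U_m\leq16\epsilon_m^2$ for all $m\in[B]$. Finally, by (\ref{eq:drift}) and the nonexpansiveness of $\Pi$,
\[
\max_j\|\x_j(m)-\x_m^\ast\|\leq S_m+\sqrt{2V_m}+\Delta_{m-1}+\Delta_m\leq\sqrt{3(V_m+\beta^2S_m^2)}+2\theta\epsilon_m .
\]
By Jensen's inequality, the expectation of the right side is at most $(4\sqrt3+1/2)\epsilon_m\leq8\epsilon_m$. This proves (\ref{eq:goal}) and the theorem. \qed

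\subsubsection{Proof of Lemma~\ref{lem:outer}}
The first step follows \citet{Wan22}. Fix $\x\in\K$ and let $\eta_m=\max_j\|\x_j(m)-\x_m^\ast\|$. For $t\in\mathcal T_m$ and $\g=\nabla f_{t,j}(\x_j(m))$, Assumptions~\ref{as:lip} and~\ref{as:sc} give
\begin{align*}
f_{t,j}(\x_i(m))-f_{t,j}(\x)
&\leq2G\eta_m+\g^\top(\x_j(m)-\x)-\frac\alpha2\|\x_j(m)-\x\|^2\\
&\leq3G\eta_m+\g^\top(\x_m^\ast-\x)+\frac\alpha2\big(\|\x_j(m)-\x_m^\ast\|^2-\|\x_j(m)-\x\|^2\big)\\
&=3G\eta_m+(\g-\alpha\x_j(m))^\top(\x_m^\ast-\x)+\frac\alpha2\big(\|\x_m^\ast\|^2-\|\x\|^2\big).
\end{align*}
Let $\widetilde f_m(\x)=\bar\dd(m)^\top\x+\frac{\alpha K_m}2\|\x\|^2$. Summing over $j$ and $t$, with $\x$ the best fixed decision,
\[
R_{T,i}\leq3nG\sum_{m=1}^BK_m\eta_m+n\sum_{m=1}^B\big(\widetilde f_m(\x_m^\ast)-\widetilde f_m(\x)\big).
\]
Now put $\phi_0=h(\frac12\|\cdot\|^2+\psi)$ and $\phi_m=\widetilde f_m+\alpha K_m\psi$. Up to an additive constant, $\sum_{k=0}^m\phi_k$ equals $\mu_m(\frac12\|\cdot-\y_m^\ast\|^2+\psi)$, so $\x_m^\ast$ minimizes it over $\K$. Induction on $B$, which is the be-the-leader argument of \citet{KV05}, gives $\sum_{m=0}^B\phi_m(\x_m^\ast)\leq\sum_{m=0}^B\phi_m(\x)$. Since $-A\leq\psi\leq0$,
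\[
\sum_{m=1}^B\big(\widetilde f_m(\x_m^\ast)-\widetilde f_m(\x)\big)\leq\frac{hR^2}2+A\mu_B .
\]
The lemma follows from $\mu_B=h+\alpha T$. \qed

\subsubsection{Proof of Lemma~\ref{lem:step}}
Write $D=D_\y$, $\av=\x-\x_\y$ and $\av'=\x'-\x_\y$. By (\ref{eq:step}),
\begin{equation}\label{eq:w}
\w'-\uu=-\theta(\av'-\av),\qquad \w'=(1-\theta)\w+\theta\w_\y-\theta\av'.
\end{equation}
The function $D$ is convex, has a $\beta$-Lipschitz gradient, and vanishes at $\w_\y$. As $\beta\theta^2=1/4$,
\begin{align*}
D(\w')&\leq D(\uu)+\nabla D(\uu)^\top(\w'-\uu)+\frac18\|\av'-\av\|^2\\
&\leq(1-\theta)D(\w)-\theta\nabla D(\uu)^\top\av'+\frac18\|\av'-\av\|^2 .
\end{align*}
Moreover, $\theta\nabla D(\uu)=\theta(\vv-\x_\y-\e-\bv)=\av'-(1-\theta)\av-\theta(\e+\bv)$, and
\[
(\av'-(1-\theta)\av)^\top\av'=\frac{1+\theta}2\|\av'\|^2-\frac{1-\theta}2\|\av\|^2+\frac{1-\theta}2\|\av'-\av\|^2 .
\]
Since $(1-\theta)/2-1/8\geq1/4$, we obtain
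\[
D(\w')+\frac{1+\theta}2\|\av'\|^2\leq(1-\theta)\Big(D(\w)+\frac12\|\av\|^2\Big)-\frac14\|\av'-\av\|^2+\theta(\e+\bv)^\top\av'.
\]
The lemma follows by adding to this the three inequalities
\begin{align*}
\theta\e^\top\av'&\leq\theta\e^\top\av+\theta^2\|\e\|^2+\frac14\|\av'-\av\|^2,\\
\theta\bv^\top\av'&\leq\theta\|\bv\|^2+\frac\theta4\|\av'\|^2,\\
\frac14\|\w'-\w_\y\|^2&\leq\frac{1-\theta}4\|\w-\w_\y\|^2+\frac\theta4\|\av'\|^2 .
\end{align*}
The first two are Young's inequality. The third follows from (\ref{eq:w}) and the convexity of $\|\cdot\|^2$. \qed

\subsubsection{Proof of Lemma~\ref{lem:shift}}
Let $\p=\x_\y-\x_{\y'}$, $\q=\w_\y-\w_{\y'}$ and $\Delta=\|\y-\y'\|=\|\p+\q\|$. Monotonicity of $\nabla\Phi$ gives $\p^\top\q\geq0$, so both $\|\p\|$ and $\|\p+\q/2\|$ are at most $\Delta$. By convexity, $\Phi(\w_\y)-\Phi(\w_{\y'})\leq\x_\y^\top\q$. Therefore
\[
D_{\y'}(\w)-D_\y(\w)=\Phi(\w_\y)-\Phi(\w_{\y'})-\x_{\y'}^\top\q+\p^\top(\w-\w_\y)\leq\p^\top\q+\p^\top(\w-\w_\y).
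\]
Write $V=V_\y(\x,\w)$. Expanding the two squares in $V_{\y'}$, we find
\begin{align*}
V_{\y'}(\x,\w)-V&\leq(\p+\q/2)^\top(\w-\w_\y)+\p^\top(\x-\x_\y)+\p^\top\q+\frac14\|\q\|^2+\frac12\|\p\|^2\\
&\leq\Delta\big(\|\w-\w_\y\|+\|\x-\x_\y\|\big)+\frac{\Delta^2}2\\
&\leq\Delta\sqrt{6V}+\frac{\Delta^2}2
\leq\frac\theta2V+\Big(\frac3\theta+\frac12\Big)\Delta^2 .
\end{align*}
It remains to note that $1/2\leq1/(8\theta)$. \qed

\section{Lower Bounds}
The lower bounds of \citet{Wan22,Wan25} limit communication. Here we limit only access to the decision set. An \emph{oracle algorithm} knows $n,T,d,G,\alpha,R$ and a radius $r>0$ with $r\B\subseteq\K$. It has no access to $\K$ other than $\LO$, and its decisions must be feasible almost surely on every instance. The learners may randomize, compute without limit, observe entire loss functions, and share everything after each round. Each learner makes one query per round, and the $n$ queries of a round are chosen before any of them is answered. An \emph{instance} consists of a set, an exact oracle for it, and a sequence of losses, all fixed in advance.

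\subsection{Convex Losses}
\begin{thm}\label{thm:lbc}
There are absolute constants $c_0,c_1>0$ with the following property. For every oracle algorithm, there is an instance satisfying Assumptions~\ref{as:lip}, \ref{as:set} and~\ref{as:sc} with $\alpha=0$ on which
\begin{enumerate}
\item[(a)] $\E[R_{T,1}]\geq c_0\,nGRT^{3/4}$, provided that $d\geq c_1T^2\ln(nT)$;
\item[(b)] $\E[R_{T,1}]\geq c_0\,GR(nT)^{3/4}$, provided that $n\leq T$ and $d\geq c_1nT\ln(nT)$.
\end{enumerate}
\end{thm}
The new statement is (a). The rate in (b) already follows from \citet{Aggarwal26} with a total budget of $nT$ steps, and his instance needs only dimension $O(\sqrt{nT}\log(nT))$. We include (b) because the same construction is needed for strongly convex losses.

As in \citet{Aggarwal26}, each phase of our instance reveals one more part of a common comparator. As in \citet{Weibel26}, small balls and random rotations conceal the other parts. To withstand simultaneous queries in dimension about $T^2$, we give every phase its own group of coordinates, and place in it a homogeneous version of the chain of \citet{Nem94}.

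\paragraph{The construction}
Fix an integer $K\in[T]$ and a number $\epsilon>0$. Split the rounds into $B=\lceil T/K\rceil$ phases of at most $K$ rounds. Let $r=\epsilon/8$ and $\ell=\epsilon\sqrt M$, where $M$ and the remaining parameters are chosen in one of two ways:
\[
\begin{array}{llll}
\text{Type I:}& M=K, & \zeta=1/(32M^{3/2}), & r_k=2\zeta\ell(M+1-k);\\[2pt]
\text{Type II:}& M=48nK, & \zeta=1/(32M^{1/2}), & r_k=0.
\end{array}
\]
In both cases,
\begin{equation}\label{eq:margin}
\zeta\ell\leq\epsilon/32\qquad\text{and}\qquad 2\zeta\ell+r_k\leq r\quad\text{for all }k\in[M].
\end{equation}

Split the coordinates into $B+1$ groups, each of size at least $p=\lfloor d/(B+1)\rfloor$, and write $\x^{(j)}$ for the part of $\x$ in group $j$. Independently in each group $j$, draw a uniformly random orthonormal frame $\e_{j,0},\dots,\e_{j,M}$, and set
\[
\cv_j=\epsilon\,\e_{j,0},\qquad \C_j=\conv\bigcup_{k=1}^M(\ell\,\e_{j,k}+r_k\B).
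\]
For $l=0,\dots,B+2$, define \emph{level} $l$ to be the product set
\[
\K_l=\big\{\x:\ \x^{(j)}=\cv_j\text{ if }j<l,\quad \x^{(j)}\in\cv_j+\C_j\text{ if }j=l,\quad \x^{(j)}\in r\B\text{ if }j>l\big\},
\]
where $j$ ranges over $[B+1]$. The decision set is $\K=\conv\bigcup_l\K_l$. The oracle selects the lowest level that attains the maximum, and optimizes over it group by group. In $\C_j$ it selects the first ball that attains the maximum, and in a ball it returns the center if the relevant part of the query is zero. In phase $j$, every learner receives the loss
\[
f_{t,i}(\x)=\frac G2\|\x^{(j)}-\cv_j\|+\frac\alpha2\|\x\|^2 .
\]

A small loss in phase $j$ requires a point from a level above $j$. We will see that the oracle returns such a point only if the query separates $\C_j$ from the origin. The next lemma, proved in Appendix~\ref{app:gadget}, shows that one phase is too short to find such a query.

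\begin{lem}\label{lem:gadget}
Suppose that
\begin{equation}\label{eq:dim}
B\leq M\qquad\text{and}\qquad p\geq M+2\zeta^{-2}\ln(64nTBM).
\end{equation}
Consider a randomized procedure that knows $\e_{j,0}$ and sends at most $K$ successive batches of $n$ queries to the oracle of $\C_j$. With probability at least $1-1/(4B)$, all of its queries $\q$ satisfy $\max_{\x\in\C_j}\q^\top\x\geq0$.
\end{lem}

\begin{lem}\label{lem:lb}
Suppose that (\ref{eq:dim}) holds, $\epsilon\leq R/\sqrt{10M}$, and $2\alpha R\leq G$. Then all the instances above satisfy Assumptions~\ref{as:lip}, \ref{as:set} and~\ref{as:sc}, and $r\B\subseteq\K$. For every oracle algorithm, one of them gives
\[\E[R_{T,1}]\geq nT\Big(\frac{G\epsilon}{10}-\alpha B\epsilon^2\Big).\]
\end{lem}
\begin{proof}
A point of $\K_l$ has norm at most $\epsilon+\ell+r\leq3\ell$ in group $l$, and at most $\epsilon$ in every other group. Its squared norm is therefore at most $(B+9M)\epsilon^2\leq R^2$. Also, $r\B\subseteq\K_0$. The assumptions follow.

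Consider an auxiliary run in which the queries of phase $j$ are answered using only the levels $0,\dots,j$. (If the algorithm is undefined on some transcript, extend it arbitrarily.) In this run, everything up to the end of phase $j$ is independent of the frames of the groups $l>j$. Let $\mathcal E$ be the event that the following hold in every phase $j$ of the auxiliary run.
\begin{enumerate}
\item[(i)] If $\q$ is a query or a decision of learner $1$, then $|\e_{l,k}^\top\q^{(l)}|\leq\zeta\|\q^{(l)}\|$ for all $l>j$ and $0\leq k\leq M$.
\item[(ii)] Every query $\q$ satisfies $\max_{\x\in\C_j}\x^\top\q^{(j)}\geq0$.
\end{enumerate}
For a fixed $\q$ and a uniformly random unit vector $\e$ in a subspace of dimension at least $p-M$, the spherical cap bound \citep[Lemma 2.2]{Ball97} and (\ref{eq:dim}) give
\begin{equation}\label{eq:cap}
\Pr\big(|\e^\top\q|>\zeta\|\q\|\big)\leq2\exp\big(-(p-M)\zeta^2/2\big)\leq\frac1{32nTBM}.
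\end{equation}
Condition (i) consists of at most $(n+1)TB(M+1)\leq4nTBM$ inequalities, so it fails with probability at most $1/8$. The history before phase $j$ is independent of the frame of group $j$. During phase $j$, the run depends on that frame only through $\e_{j,0}$ and the answers of the oracle of $\C_j$ to the vectors $\q^{(j)}$. By Lemma~\ref{lem:gadget} and a union bound, (ii) fails with probability at most $1/4$. Hence $\Pr(\mathcal E)\geq1/2$.

We claim that on $\mathcal E$ the auxiliary run is the true run. Take a query $\q$ of phase $j$ and a level $l>j$, and compare the maxima of $\q^\top\x$ over $\K_l$ and $\K_j$ group by group.
\begin{itemize}
\item In the groups before $j$ and after $l$, the two levels coincide.
\item In group $j$, level $j$ is at least as good, by (ii).
\item In a group $j'$ with $j<j'\leq l$, level $j$ has value $r\|\q^{(j')}\|$. By (i), level $l$ has value at most $(\zeta\epsilon+\zeta\ell+\max_kr_k)\|\q^{(j')}\|$, which is no larger by (\ref{eq:margin}).
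\end{itemize}
Ties go to the lowest level, so the two oracles give the same answer. The claim follows by induction over the rounds.

Now assume $\mathcal E$, and let $\x\in\K$ be a decision of learner $1$ in phase $j$. Write $\x$ as a convex combination of points of the levels, and let $\lambda$ be the total weight of the levels above $j$. In group $j+1$, the construction and (i) give
\[
\lambda\epsilon-r\leq\e_{j+1,0}^\top\x^{(j+1)}\leq3\zeta\ell\leq\epsilon/8,
\]
so $\lambda\leq1/4$. Consider the unit vector $\av=(M^{-1/2}\sum_{k=1}^M\e_{j,k}-\e_{j,0})/\sqrt2$. The affine function $\y\mapsto\av^\top(\y^{(j)}-\cv_j)$ vanishes on the levels above $j$, and is at least $\epsilon/\sqrt2-r$ on all other levels. Consequently,
\[
\|\x^{(j)}-\cv_j\|\geq\frac34\Big(\frac1{\sqrt2}-\frac18\Big)\epsilon\geq\frac{2\epsilon}5 .
\]
The losses are nonnegative and $\Pr(\mathcal E)\geq1/2$, so the expected total loss of learner $1$ is at least $nTG\epsilon/10$. The point $(\cv_1,\dots,\cv_{B+1})\in\K_{B+2}$ has total loss $nT\alpha(B+1)\epsilon^2/2\leq nT\alpha B\epsilon^2$. This proves the bound on average over the frames, and hence for some choice of them.
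\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lbc}]
We apply Lemma~\ref{lem:lb} with $\alpha=0$ and $\epsilon=R/\sqrt{10M}$, which gives regret $\Omega(nGRT/\sqrt M)$.

For (a), use Type I with $K=\lceil\sqrt T\rceil$. Then $B\leq M\leq2\sqrt T$, and (\ref{eq:dim}) holds once $d$ exceeds a constant multiple of $BM^3\ln(nT)=O(T^2\ln(nT))$.

For (b), use Type II with $K=\lceil\sqrt{T/n}\rceil$. Then $B\leq\lceil\sqrt{nT}\rceil\leq M\leq96\sqrt{nT}$, and (\ref{eq:dim}) holds once $d$ exceeds a constant multiple of $BM\ln(nT)=O(nT\ln(nT))$.
\end{proof}

\subsection{Strongly Convex Losses}
We normalize $G=2\alpha R$, as in the communication lower bound of \citet{Wan22}. The factor $\Gamma^2/\alpha$ in our upper bounds then equals $9\alpha R^2$.

\begin{thm}\label{thm:lbsc}
There are absolute constants $c_0,c_1>0$ with the following property. Let $\alpha>0$ and $G=2\alpha R$. For every oracle algorithm, there is an instance satisfying Assumptions~\ref{as:lip}, \ref{as:set} and~\ref{as:sc} on which
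\begin{enumerate}
\item[(a)] $\E[R_{T,1}]\geq c_0\,n\alpha R^2T^{2/3}$, provided that $d\geq c_1T^{7/3}\ln(nT)$;
\item[(b)] $\E[R_{T,1}]\geq c_0\,\alpha R^2(nT)^{2/3}$, provided that $n\leq T$ and $d\geq c_1nT\ln(nT)$.
\end{enumerate}
\end{thm}
\begin{proof}
For (a), use Type I with $K=\lceil T^{2/3}\rceil$. Then $B\leq\lceil T^{1/3}\rceil$, $M\leq2T^{2/3}$ and $BM^3=O(T^{7/3})$. For (b), use Type II with $K=\lceil T^{2/3}n^{-1/3}\rceil$. Then $B\leq\lceil(nT)^{1/3}\rceil$, $48(nT)^{2/3}\leq M\leq96(nT)^{2/3}$ and $BM=O(nT)$.

In both cases $B\leq\min\{M,2\sqrt M\}$, and (\ref{eq:dim}) holds if $c_1$ is large enough. Take $\epsilon=R/(20\sqrt M)$, so that $B\epsilon\leq R/10$. Lemma~\ref{lem:lb} gives
\[
\E[R_{T,1}]\geq nT\Big(\frac{\alpha R\epsilon}5-\frac{\alpha R\epsilon}{10}\Big)=\frac{n\alpha R^2T}{200\sqrt M},
\]
and both claims follow from the upper bounds on $M$.
\end{proof}

\subsection{Discussions}\label{sec:disc}
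Take $\kappa=\sqrt d$. By Remark~\ref{rem:c} and Theorem~\ref{thm:lbc}(b), the minimax regret of oracle algorithms for convex losses is $\Theta(GR(nT)^{3/4})$, on every network, whenever
\[
c_1nT\ln(nT)\leq d\leq\frac{T^2}{n^2\tau^4}.
\]
By Remark~\ref{rem:sc} and Theorem~\ref{thm:lbsc}(b), the minimax regret for strongly convex losses with $G=2\alpha R$ is $\Theta(\alpha R^2(nT)^{2/3})$ in the same range, after the upper limit is divided by a polylogarithmic factor. We do not claim optimality in small dimension, where cutting-plane methods can emulate projections at a higher arithmetic cost.

Theorem~\ref{thm:lbc}(a) shows that the dependence on $\kappa$ in Corollary~\ref{cor:c} cannot be removed. It also locates the dimension at which cooperation stops helping. If $d\leq T^{2-\gamma}$ for some $\gamma>0$, then Corollary~\ref{cor:c} gives regret
\[
O\Big(nGRT^{3/4}\big(n^{-1/4}+\sqrt\tau\,T^{-\gamma/8}\big)\Big).
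\]
When $\rho$ is constant and $n$ is a positive power of $T$, this is polynomially smaller than $nGRT^{3/4}$. Hence the exponent $2$ in Theorem~\ref{thm:lbc}(a) is the best possible. For strongly convex losses, our results place the corresponding exponent between $2$ and $7/3$.

\section{A Dimension-free Variant for Strongly Convex Losses}\label{sec:free}
By Theorem~\ref{thm:lbsc}(a), no regret bound that is independent of the dimension can be smaller than order $nT^{2/3}$. We now attain this rate.

\subsection{The Algorithm}
We return to local CG iterations, as in \citet{Wan22,Wan25}, but let the blocks grow linearly. The logarithm in their bounds comes from the sum $\sum_mK_m^2/\mu_m$. This sum is of order $T\log B/(\alpha B)$ for equal blocks, but only of order $T/(\alpha B)$ when $K_m$ is proportional to $m$.

Let $\tau=\lceil\rho^{-1/2}\log_2(4n)\rceil$, $a=\lceil T^{1/3}\rceil$ and $h=\alpha$. Block $m$ has $\tau+am$ rounds, except that the last block is cut off at round $T$. The initialization and the quantities $K_m$, $\mu_m$, $\dd_i(m)$ and $\y_i(m)=-\z_i(m)/\mu_{m-2}$ are as before. During block $m$, learner $i$ does three things.
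\begin{enumerate}
\item It plays $\x_i(m)$ and accumulates $\dd_i(m)$.
\item It runs one CG iteration per round on $\frac12\|\x-\y_i(m)\|^2$, starting from $\x_i(m)$, and takes the result as $\x_i(m+1)$.
\item It uses $\tau$ of the rounds to compute $\z_i(m+1)=\sum_jW_{ij}(\z_j(m)+\dd_j(m-1))$.
\end{enumerate}

\subsection{Theoretical Guarantees}
\begin{thm}\label{thm:free}
Suppose that Assumptions~\ref{as:lip}--\ref{as:sc} hold with $\alpha>0$. The deterministic algorithm above uses at most $3\tau T^{1/3}$ communication rounds. For every $i\in[n]$, with an absolute implied constant,
\[
R_{T,i}=O\Big(\frac{n\Gamma^2}\alpha\big(T^{2/3}+\tau\ln(eT)\big)\Big).
\]
\end{thm}
\begin{remark}
The leading term matches Theorem~\ref{thm:lbsc}(a). By the $\Omega(nT/C)$ bound of \citet{Wan22}, this regret requires $\Omega(T^{1/3})$ communication rounds. Both quantities are therefore optimal in $T$, with no logarithmic gap.
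\end{remark}

\subsection{Analysis}
\begin{proof}[Proof of Theorem~\ref{thm:free}]
The first $B-1$ blocks are complete, so $a(B-1)^2/2\leq T$ and $B\leq3T^{1/3}$. This gives the communication bound.

A complete block has $\mu_m\geq\alpha mK_m/2$, and hence $\Delta_m\leq4\Gamma/(\alpha m)$. Shortening the last block only decreases $\Delta_B$, so this holds for all $m\in[B]$. Lemma~\ref{lem:gossip} applies with $\delta=1/(2n)$. We have $\dis(\z(2))=0$, and for $2\leq m<B$,
\[\dis(\z(m+1))\leq\delta\big(\dis(\z(m))+\sqrt n\,\Gamma K_{m-1}\big).\]
By induction, $\dis(\z(m))\leq\Gamma K_{m-2}$ for $3\leq m\leq B$. Thus $\|\y_j(m)-\y^\ast_{m-2}\|\leq\Delta_{m-2}$.

Take $\psi=0$ in Lemma~\ref{lem:outer}, so that $\x_m^\ast$ is the Euclidean projection of $\y_m^\ast$ onto $\K$. Let $m\geq4$. By Lemma~\ref{lem:cg} and strong convexity, $\x_j(m)$ lies within $4R/\sqrt{K_{m-1}}\leq6R/\sqrt{K_m}$ of the projection of $\y_j(m-1)$. Projections are nonexpansive, so (\ref{eq:drift}) and $m-3\geq m/4$ give
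\[
\|\x_j(m)-\x_m^\ast\|\leq\frac{6R}{\sqrt{K_m}}+\sum_{k=m-3}^m\Delta_k\leq\frac{6R}{\sqrt{K_m}}+\frac{64\Gamma}{\alpha m}.
\]
The final bound also holds for $m\leq3$, because it then exceeds $2R$. Since $\sum_m\sqrt{K_m}\leq\sqrt{BT}$ and $\sum_mK_m/m\leq\tau\ln(eT)+aB$, Lemma~\ref{lem:outer} yields
\[
R_{T,i}\leq3nG\Big(6R\sqrt{BT}+\frac{64\Gamma}\alpha\big(\tau\ln(eT)+aB\big)\Big)+\frac{n\alpha R^2}2 .
\]
Both $\sqrt{BT}$ and $aB$ are $O(T^{2/3})$, and both $G$ and $\alpha R$ are at most $\Gamma$.
\end{proof}

\section{Conclusion and Future Work}
We have shown that a network can make full use of its $nT$ linear optimization steps, although it takes them $n$ at a time. This lowers the leading term of the regret to $(nT)^{3/4}$ for convex losses and to $(nT)^{2/3}$ for strongly convex losses. In very high dimension the speedup disappears, and the optimal rates are $nT^{3/4}$ and $nT^{2/3}$.

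Several problems are left open. First, we do not know whether the lower-order terms in Corollaries~\ref{cor:c} and~\ref{cor:sc} are tight in every dimension. Second, the communication of D-PCG exceeds the known lower bounds by a factor of about $\sqrt\kappa$ for convex losses, and by a further factor of about $(nT)^{1/6}$ for strongly convex losses. Finally, our analysis of D-PCG bounds the expected regret under gradient feedback. High-probability bounds, and an extension to the bandit setting of \citet{Wan22}, are natural next steps.

\appendix

\section{Proof of Corollaries~\ref{cor:c} and~\ref{cor:sc}}\label{app:cor}
\paragraph{Convex losses}
The choice of $\tau$ meets the condition of Theorem~\ref{thm:main}. Let $H=L/\theta$, so that $h=G\sqrt{HT}/R$ and
\begin{equation}\label{eq:H}
\sqrt{T/n}\leq H\leq\sqrt{T/n}+4\tau\sqrt\kappa .
\end{equation}
Since $K_m\leq2L$, we have $\Delta_m\leq4GL/h=4\theta R\sqrt{H/T}$. Hence (\ref{eq:envelope}) holds for
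\[
\epsilon_m=\frac R{\sqrt{nH}}+4R\sqrt{\frac HT}+R\Big(1-\frac\theta8\Big)^{m-1}.
\]
Moreover, $\sum_mK_m(1-\theta/8)^{m-1}\leq\min\{T,16H\}\leq4\sqrt{HT}$ and $4\kappa\theta^2=1/4$. The bound of Theorem~\ref{thm:main} is therefore at most
\[
24nGR\Big(\frac T{\sqrt{nH}}+8\sqrt{HT}\Big)+\frac34nGR\sqrt{HT}\leq24GRT\sqrt{\frac nH}+193nGR\sqrt{HT}.
\]
By (\ref{eq:H}), $T\sqrt{n/H}\leq(nT)^{3/4}$ and $n\sqrt{HT}\leq(nT)^{3/4}+2n\kappa^{1/4}\sqrt{\tau T}$. This proves the regret bound. Each block communicates only after its first $L$ rounds, so there are at most $\tau T/L\leq4\tau\sqrt{\kappa nT}$ communication rounds. \qed

\paragraph{Strongly convex losses}
Since $N\leq(nT)^{1/3}$, we have $\theta^{-3}\leq64\kappa^{3/2}\sqrt{nT}$, so $\tau$ meets the condition of Theorem~\ref{thm:main}. Let $a=T\theta^2/N^2$, so that $k_m=\tau+a(m+m_0)$. A complete block satisfies $k_m\leq K_m\leq3k_m$. From $a(B-1)^2/2\leq T$ and $N/\theta\geq4$, we get
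\[
B\leq1+\sqrt2N/\theta\leq2N/\theta .
\]
The number of communication rounds is thus at most $\tau B\leq8\tau\sqrt\kappa N^{3/2}\leq8\tau\sqrt{\kappa nT}$.

If $\Lambda>T$, the regret bound follows from the trivial estimate $R_{T,i}\leq2nGRT$. Assume from now on that $\Lambda\leq T$, so that $N=\min\{(nT)^{1/3},(T/\Lambda)^{2/3}\}$. For a complete block,
\[
\frac{\mu_m}\alpha\geq m_0k_0+\sum_{l=1}^mk_l\geq\tau(m+m_0)+\frac a2(m+m_0)^2\geq\frac{(m+m_0)k_m}2 .
\]
Hence $\Delta_m\leq12\Gamma/(\alpha(m+m_0))$, and shortening the last block only decreases $\Delta_B$. Define
\[
\epsilon_m=R\sqrt{\frac\theta{nk_m}}+\frac{12\Gamma}{\alpha\theta(m-1+m_0)} .
\]
We have $\epsilon_1\geq3\Gamma/(2\alpha)\geq R$. When $m$ increases by one, each of the two terms is multiplied by at least $1-1/m_0=1-\theta/8$. Thus (\ref{eq:envelope}) holds. Next,
\begin{align*}
\sum_{m=1}^BK_m\sqrt{\frac\theta{nk_m}}&\leq\sqrt{\frac{3\theta}n}\sum_{m=1}^B\sqrt{K_m}\leq\sqrt{\frac{3\theta BT}n}\leq\sqrt{\frac{6NT}n},\\
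\sum_{m=1}^B\frac{K_m}{\theta(m-1+m_0)}&\leq\frac3\theta\sum_{m=1}^B\Big(\frac\tau m+2a\Big)\leq12\Lambda\sqrt N+\frac{12T}N .
\end{align*}
Also, $h=\alpha(8\tau/\theta+64T/N^2)\leq\alpha(32\Lambda\sqrt N+64T/N)$ and $4\kappa\theta^2=1/(4N)$. Since $G$ and $\alpha R$ are at most $\Gamma$, Theorem~\ref{thm:main} gives
\[
\E\Big[\max_iR_{T,i}\Big]=O\Big(\frac{\Gamma^2}\alpha\Big(\sqrt{NnT}+\frac{nT}N+n\Lambda\sqrt N\Big)\Big).
\]
By the choice of $N$, each of the three terms is at most $(nT)^{2/3}+n\Lambda^{2/3}T^{1/3}$. \qed

\section{Proof of Lemmas~\ref{lem:smooth} and~\ref{lem:gossip}}\label{app:tools}
\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
The support function of $\K$ is convex and $R$-Lipschitz, and so is $\Phi$. The support function is differentiable almost everywhere, with gradient $\LO(\cdot)$. Dominated convergence then gives $\nabla\Phi(\w)=\E[\LO(\w+s\bxi)]\in\K$. By Pinsker's inequality, the densities of $\mathcal N(\w,s^2I_d)$ and $\mathcal N(\w',s^2I_d)$ are at $L_1$ distance at most $\|\w-\w'\|/s$. As $\|\LO(\cdot)\|\leq R$, the gradient is $(R/s)$-Lipschitz.

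For $\x\in\K$ and any $\w$, we have $\Phi(\w)\geq\E[(\w+s\bxi)^\top\x]=\w^\top\x$, so $\psi(\x)\leq0$. Also, $\psi(\x)\geq-\Phi(\ze)\geq-s\kappa R$.

Finally, the minimizer $\x$ of $\frac12\|\x-\y\|^2+\psi(\x)$ over $\R^d$ satisfies $\y-\x\in\partial\psi(\x)$, which is equivalent to $\x=\nabla\Phi(\y-\x)$. This point lies in $\K$, so it equals $\Pi(\y)$. Thus $\Pi$ is the proximal map of $\psi$, and is nonexpansive.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gossip}]
Let $\sigma=1-\rho$. If $\sigma=0$, then $P=\mathbf 1\mathbf 1^\top/n$ and we take $W=P$. Otherwise, let $W=\mathsf T_\tau(P/\sigma)/\mathsf T_\tau(1/\sigma)$, where $\mathsf T_\tau$ is the Chebyshev polynomial of degree $\tau$. Its three-term recurrence applies $W$ using $\tau$ multiplications by $P$. The matrix $W$ is symmetric, and $W\mathbf 1=\mathbf 1$. The eigenvalues of $P$ on $\mathbf 1^\perp$ lie in $[-\sigma,\sigma]$, we have $|\mathsf T_\tau|\leq1$ on $[-1,1]$, and
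\[
\mathsf T_\tau(1/\sigma)\geq\frac12\Big(\frac{1+\sqrt{1-\sigma^2}}\sigma\Big)^\tau\geq\frac12(1+\sqrt\rho)^\tau\geq\frac12\,2^{\tau\sqrt\rho}\geq\frac1\delta .
\]
Hence $W-\mathbf 1\mathbf 1^\top/n$ has spectral norm at most $\delta$. This gives the contraction of $\dis$, and also $W_{ij}\geq1/n-\delta\geq0$.
\end{proof}

\section{Proof of Lemma~\ref{lem:gadget}}\label{app:gadget}
We drop the index $j$, and condition on $\e_0$ and on the randomness of the procedure.

\paragraph{Type I}
Consider a modified run in which batch $k$ is answered using only the first $k$ balls. The queries of batch $k$ are then determined by $\e_0,\dots,\e_{k-1}$. Given these vectors, each $\e_{k'}$ with $k'\geq k$ is a uniformly random unit vector in a subspace of dimension at least $p-M$. By (\ref{eq:cap}), except with probability $nKM/(32nTBM)\leq1/(4B)$, every query $\q$ of every batch $k$ satisfies $|\e_{k'}^\top\q|\leq\zeta\|\q\|$ for all $k'\geq k$.

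On this event, the maximum of $\q^\top\x$ over ball $k$ is at least $(r_k-\zeta\ell)\|\q\|\geq0$. The maximum over a later ball $k'$ is at most $(r_{k'}+\zeta\ell)\|\q\|\leq(r_k-\zeta\ell)\|\q\|$. Ties go to the first ball, so the modified run is the true run, and every query has a nonnegative maximum over $\C$.

\paragraph{Type II}
We use a sign-guessing argument in the spirit of \citet{BGP17}. We may generate the frame as $\e_k=\sigma_k\bv_k$ for $k\in[M]$, where $(\bv_k)$ is a uniformly random orthonormal frame orthogonal to $\e_0$ and the $\sigma_k$ are independent uniform signs. Condition on $(\bv_k)$. Process the queries one at a time, and stop at the first one whose maximum over $\C$ is negative.

To answer $\q$, scan the indices in decreasing order of $|\bv_k^\top\q|$, breaking ties by smaller index, and inspect their signs until $\sigma_k\bv_k^\top\q\geq0$. If this happens at index $k$, the answer of the oracle is $\ell\e_k$. The maximum is negative exactly when it never happens, and then all $M$ signs have been inspected. In particular, each query is determined by the signs inspected before it.

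When a sign $\sigma_k$ is inspected for the first time, record a $1$ if it equals the sign of $\bv_k^\top\q$, where zero counts as positive, and record a $0$ otherwise. If fewer than $M$ bits are recorded, pad the record with fair coins. The resulting $M$ bits are independent and uniform. Each recorded $1$ ends a scan. So if some query has a negative maximum, at most $nK\leq M/4$ of the $M$ bits equal $1$. By Hoeffding's inequality, this has probability at most $e^{-M/8}$. Since $M\geq48$ and $M\geq B$, we have $e^{-M/8}\leq1/(4M)\leq1/(4B)$. \qed

\end{document}
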